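# Inapproximability of orienteering among linearly moving targets in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

In kinetic orienteering, a robot of unit speed has to intercept as many of $n$ moving targets as possible before a deadline. For static targets in the Euclidean plane the problem has a polynomial-time approximation scheme.

We prove that for targets moving with constant velocities in the plane there is no polynomial-time constant-factor approximation unless P = NP. Unless NP ⊆ SUBEXP, there is none with ratio $o(\sqrt{\log n}/(\log\log n)^3)$. Both bounds hold without time windows, for arbitrarily slow targets moving in one direction on distinct parallel lines. The method also shows that the traveling salesman problem with line neighborhoods in $\mathbb R^3$ has no polynomial-time constant-factor approximation unless P = NP.

*Key words:* time-dependent orienteering, kinetic traveling salesman, hardness of approximation, line neighborhoods

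## 1 Introduction

The *orienteering* problem asks for a tour that visits as many given sites as possible before a deadline. Fomin and Lingas [11] introduced its time-dependent version. They gave a $(2+\varepsilon)$-approximation algorithm, which is polynomial when the longest and the shortest travel time are within a constant factor of each other.

Their first motivating example is a robot that intercepts targets whose motion is known in advance. For slow targets in the plane, however, a packing argument shows that their hypothesis allows only a constant number of targets. So it leaves open whether the example itself can be approximated within a constant factor.

We answer this question in the negative for the simplest kind of motion, in which every target has a constant velocity. We call this problem *kinetic orienteering*.

### 1.1 Main results

Let $n$ be the number of targets. We prove the following in the Euclidean plane (Theorem 10 and Corollary 11).

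* For every $\varepsilon>0$, it is NP-hard to distinguish instances in which the robot can intercept all targets from instances in which it cannot intercept $\varepsilon n$ of them. This remains true if in the second case the robot is made $n^{\gamma}$ times faster, for some $\gamma=\gamma(\varepsilon)>0$.
* Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{m^\gamma})$, no polynomial-time algorithm has ratio $o(\sqrt{\log n}/(\log\log n)^3)$.
* For some $\gamma>0$, the least speed that suffices to intercept all targets by the deadline is NP-hard to approximate within $n^\gamma$.

In the hard instances the targets behave like slow cars on a straight one-way road, each in its own lane. A simpler form of the construction shows that a shortest tour meeting $n$ given lines in $\mathbb R^3$ is NP-hard to approximate within any constant (Theorem 12).

### 1.2 Related results

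Static orienteering in the plane has a constant-factor approximation [2] and an approximation scheme [7]. For moving targets, most work concerns the time needed to intercept *all* of them [14,15]. Hammar and Nilsson [14] gave an approximation scheme for equal velocities and a $2^{\Omega(\sqrt n)}$ lower bound for arbitrary ones. Such a bound does not restrict tours that may skip targets. Asahiro et al. [4] maximize the number of collected targets for robots confined to tracks. We know of no earlier result excluding even an approximation scheme for kinetic orienteering.

Suppose that interceptions are allowed only at polynomially many given moments. Then the problem is a case of submodular orienteering in the time-expanded graph. Hence it has an $O(\log n)$-approximation, in quasi-polynomial time by Chekuri and Pál [6] and in polynomial time by Belgi and Nutov [5]. Our lower bounds also hold in this discrete setting.

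Superconstant lower bounds are known for orienteering with time windows. Garg, Khanna and Kumar [12] proved one for multiple windows on trees. Zhao and Xiao [19] showed that the best ratio for single windows is $\Theta(\sqrt{\log n/\log\log n})$ unless NP ⊆ SUBEXP, with hard instances on ultrametrics. These reductions choose both the metric and the windows, and neither choice is available here. Hitting lines in the plane by points was recently shown to be NP-hard within any constant [20]. That problem also involves concurrent lines, but has no timing or travel constraints.

For tours of lines in $\mathbb R^3$, Dumitrescu and Tóth [9] gave a polylogarithmic approximation. Antoniadis et al. [1] proved hardness within $1+1/230000$.

We use several known ideas. Our covering game is a Hadamard-code variant of the set system of Lund and Yannakakis [16]. Amplifying a covering gap by recursive composition, so that a branching process dies out, follows Halperin and Krauthgamer [13]. The random masks in our main procedure are additive secret sharing, as used in [10]. The grid argument in Theorem 12 follows Safra and Schwartz [18]. The new ingredient is a realization of the recursive covering problem by uniform motion.

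## 2 Formal definition and tools

An instance of *kinetic orienteering* consists of a deadline $T$ and $n$ targets. Each target has a rational initial position in $\mathbb R^2$ and a constant rational velocity. A *tour of speed $\sigma$* is a $\sigma$-Lipschitz map $[0,T]\to\mathbb R^2$. It *intercepts* a target if the two are at the same place at some moment of $[0,T]$. The goal is a tour of speed 1 that intercepts as many targets as possible. Our results hold whether the endpoints of the tour are free or fixed at the origin.

We write points of space-time as (time; place). The motion of a target is then a straight line, its *world line*.

Consider a 3CNF formula with three distinct variables in every clause. Its clauses and variables are *vertices*. An *edge* is a clause together with one of its variables. Every vertex takes labels from $\mathbb Z_7$. The labels of a clause stand for its seven satisfying assignments. For a variable, 0 stands for false and the other labels for true. Thus a label of either end of an edge determines a *bit*, the value of the variable of that edge.

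**Fact** (PCP theorem [3] and parallel repetition [17]). *There are a constant $c_0<1$ and a polynomial-time map from CNF formulas $\varphi$ to 3CNF formulas $\varphi'$ as above, with the following properties. If $\varphi$ is satisfiable, so is $\varphi'$. Otherwise, for every $k$ and every labeling of the $k$-tuples of clauses and the $k$-tuples of variables by $\mathbb Z_7^k$, the two ends of $k$ independent uniform edges give the same $k$ bits with probability at most $c_0^k$.*

We need two elementary lemmas about lines.

**Lemma 1** *Fix $f\ge2$. Let $G$ be a finite set, let $\ell\ge|G|^{2f}$ be a sufficiently large prime, and let $\mathcal E$ be a family of at most $\ell$ subsets of $\mathbb F_\ell$, each of size $f$. In time polynomial in $\ell$ one can compute $H:\mathbb F_\ell^2\to G$ such that, for all $E\in\mathcal E$ and $g:E\to G$:*

* *(H1) For every $v$, at least $\ell/(2|G|^f)$ values $x$ satisfy $H(t,x+vt)=g(t)$ for all $t\in E$.*
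* *(H2) For every $(s,y)$, at most $2\ell/|G|^{|E\setminus\{s\}|}$ values $v$ satisfy $H(t,y+v(t-s))=g(t)$ for all $t\in E\setminus\{s\}$.*
* *(H3) For all $t$, $d\neq0$ and $a,a'\in G$, at most $2\ell/|G|$ values $y$ have $H(t,y)=a$. At most $3\ell/|G|^2$ of them also have $H(t,y+d)=a'$.*

PROOF. Choose $H$ uniformly at random. Every count except the last is a sum of independent indicators, because different indicators read disjoint entries of $H$. For the last count, the pairs $\{y,y+d\}$ form a cycle. Split it into two matchings of size $(\ell-1)/2$ and one more pair, and treat each matching as a separate sum.

This gives $O(\ell^4)$ sums $S$, each with mean $\mu=\Omega(\sqrt\ell)$. It suffices to have $\mu/2\le S\le2\mu$ for all of them. We have $\mathbb E\,2^{S-2\mu}\le(e/4)^\mu$ and $\mathbb E\,2^{\mu/2-S}\le(2/e)^{\mu/2}$, so these expectations add up to $o(1)$. When some entries of $H$ are fixed, each conditional expectation is still an explicit product. The method of conditional expectations therefore finds $H$. ∎

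**Lemma 2** *Consider lines $y=x+vs$ in the $(s,y)$-plane, with $x,v$ integers and $0\le v<N$. If all of them satisfy $|x+vs_0-y_0|\le 1/(15N)$, then they have a common point $(s^*,y^*)$ with $|s^*-s_0|\le2/(15N)$.*

PROOF. A single line is trivial. Two distinct lines must have different slopes, so they meet within the stated distance of $s_0$. For three lines, consider the integer
$$x_1(v_2-v_3)+x_2(v_3-v_1)+x_3(v_1-v_2).$$
It does not change when each $x_i$ is replaced by $x_i+v_is_0-y_0$. Its absolute value is therefore at most $1/5$. Hence it is zero, and the three lines are concurrent. ∎

## 3 Main procedure and reduction

We first describe a covering game, in which a player picks one location in every time slot in order to cover *types*. Each type is then represented by many lines. These lines bunch into few points at the times of the slots that serve the type, and are spread out at all other times. Finally, every bunching point is replaced by a small copy of the whole construction, to depth $h$.

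The input is a formula $\varphi$ and integers $h\ge2$, $\sigma\ge1$. Let $k\geq 2$ be the least integer with $c_0^k\le1/(4h)$. Thus $k=O(\log h)$.

**The covering game.** Number the pairs (vertex of $\varphi'$, element of $\mathbb Z_7$) by $1,\dots,A$. For an edge $e$, let $E(e)$ be the set of the 14 pairs at its two ends. A *slot* is a vector $p\in\{1,\dots,A\}^k$. It is a *clause slot* if all its vertices are clauses, and a *variable slot* if all are variables.

A *type* $c=(e,\beta,\theta,\theta_0)$ consists of edges $e=(e_1,\dots,e_k)$, a *location* $\beta\in\mathbb Z_7^k$, a vector $\theta\in\mathbb F_2^k$ and a bit $\theta_0$. For $q=(\zeta,a)\in E(e_i)$, let $b_i(q)$ be the bit given to $e_i$ by the label $a+\beta_i$ of the vertex $\zeta$. A slot $p$ *serves* $c$ if $p\in\prod_iE(e_i)$ and one of the following holds:

* $p$ is a clause slot and $\sum_i\theta_ib_i(p_i)=\theta_0$;
* $p$ is a variable slot and $\sum_i\theta_ib_i(p_i)=\theta_0+1$.

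A *strategy* $\pi$ maps slots to locations. Let $\mathrm{cov}(\pi,c)$ be the number of slots $p$ that serve $c$ and have $\pi(p)=\beta$. In geometric formulas, locations are numbered $0,\dots,7^k-1$.

**Times of slots.** Let $B$ be the least power of two that is at least $4(8A)^k$, $h$, $\sigma$ and a sufficiently large absolute constant. Let $G$ be the vector space over $\mathbb F_2$ with $B^{26}$ elements, and put
$$w=B^{21},\qquad \Delta=(2|G|^{14})^k,\qquad L=\Delta^3,\qquad T=2^kL^{k-1}\prod_{i=1}^k(4A)^i .$$
Note that $T\ge L$.

For each *level* $j=0,\dots,h-1$, choose primes $\ell_{j,i}\in(L(4A)^i,2L(4A)^i]$ for $1\le i\le k$. By Chebyshev's bounds, all $hk$ primes can be taken distinct. Put
$$Q_j=\prod_i\ell_{j,i},\qquad W_{j,i}=Q_j/\ell_{j,i},\qquad t_j(p)=\sum_ip_iW_{j,i}.$$
We drop the index $j$ when the level is fixed. We have $TL/2^k<Q\le TL$. This gives $W_1\le T/(4A)$ and $W_k\ge2T/B$, and also $W_i\ge2AW_{i+1}$. Summing geometric series yields
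$$T/B\le t(p)\le T/2,\qquad |t(p)-t(p')|\ge T/B\quad\text{for }p\ne p'. \tag{1}$$

Modulo $\ell_i$ we have $t(p)\equiv p_iW_i$, and this residue determines $p_i$. Let $H_i$ be given by Lemma 1 for the prime $\ell_i$, for $f=14$, and for the sets $W_i\cdot E(e)$, where $e$ ranges over the edges. An integer point $(t,y)$ is *marked* at this level if
$$\sum_iH_i(t\bmod\ell_i,\;y\bmod\ell_i)=0 .$$

**Procedure** *Offset*$(j,v)$

INPUT: A level $j$ and a residue $v$ modulo $Q=Q_j$.

OUTPUT: A random type $c$ and a residue $x$ modulo $Q$.

1. Choose a type $c=(e,\beta,\theta,\theta_0)$ and $z\in G$ uniformly.
2. Choose $r,r'\in G^k$ independently and uniformly subject to $\sum_ir_i=\theta_0z$ and $\sum_ir'_i=(\theta_0+1)z$.
3. For $q\in E(e_i)$, put $g_i(q)=r_i+\theta_ib_i(q)z$ if the vertex of $q$ is a clause, and $g_i(q)=r'_i+\theta_ib_i(q)z$ otherwise.
4. Independently for each $i$, choose $x\bmod\ell_i$ uniformly among the first $\lceil\ell_i/(2|G|^{14})\rceil$ solutions of
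$$H_i(qW_i,\;x+vqW_i)=g_i(q)\quad\text{for all }q\in E(e_i).$$

There are enough solutions by (H1).

**The sample space.** Put
$$\widetilde Q=\prod_jQ_j,\qquad N=\Delta^2\widetilde Q,\qquad R=B^3NT,\qquad Z=10wN .$$
An *outcome* $\omega$ is generated as follows. Choose a slope $v\in\{0,\dots,N-1\}$ uniformly. Then, independently for every level $j$:

* run *Offset*$(j,v\bmod Q_j)$, obtaining a type $c_j$ with location $\beta_j$, and a residue;
* choose $x_j\in\{0,\dots,R-1\}$ uniformly among the numbers with this residue;
* choose a *lane* $\lambda_j\in\{0,\dots,Z-1\}$ uniformly.

An outcome records all choices made. The number of options at each step does not depend on earlier choices, so the distribution on the set $\Omega$ of outcomes is uniform.

The *appointments* of $\omega$ at level $j$ are the quadruples $(t,\,x_j+vt,\,\lambda_j,\,\beta_j)$, where $t=t_j(p)$ and $p$ serves $c_j$. A quadruple $(t,y,\lambda,\beta)$ is *regular* at level $j$ if:

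* (R1) $NT\le y<R$;
* (R2) no point $(t,y')$ with $0<|y'-y|<w$ is marked;
* (R3) with probability at least $1/(B^5Q_j)$, a random outcome has a level-$j$ appointment with time $t$, location $\beta$, and second entry congruent to $y$ modulo $Q_j$.

**The targets.** Put
$$\alpha=\frac1{B^8N},\qquad \delta=\frac{\alpha}{30N},\qquad D=\frac T{B^3},\qquad \tau=\frac\delta T .$$
Then $\alpha R=T/B^5\geq 1$ and $\delta Z=\alpha w/3\le\alpha R/3$. Define a linear map into space-time by
$$\Lambda(s,y,\lambda,\beta)=(s+2\alpha y+2\delta\lambda;\;\;\alpha y,\;\;\delta\lambda+D\beta).$$

**Algorithm** *Targets*$(\varphi,h,\sigma)$

INPUT: A formula $\varphi$ and integers $h,\sigma$.

OUTPUT: An instance of kinetic orienteering with deadline $T$.

1. List $\Omega$ and keep the outcomes all of whose appointments are regular. Let $n$ be their number.
2. Give the kept outcomes distinct numbers $\iota\in\{0,1/n,\dots,(n-1)/n\}$.
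3. For each kept outcome, output a target with world line
$$\sum_{j<h}\tau^j\Lambda(0,x_j,\lambda_j,\beta_j)+\tau^h(\iota;0,\iota)+s\,\Lambda(1,v,0,0),\qquad s\in\mathbb R .$$

The algorithm is deterministic. Since $\log N=O(hk^2\log B)$, both $|\Omega|$ and the running time are $B^{O(h^2k^2)}$. A target has velocity $(\alpha v/(1+2\alpha v),0)$, so its speed is at most $B^{-8}$. We identify targets with kept outcomes.

## 4 Inapproximability analysis

We begin with the covering game. Put $\psi(x)=x\ln x$, with $\psi(0)=0$.

**Lemma 3** *If $\varphi$ is satisfiable, some strategy $\pi$ has $\mathrm{cov}(\pi,c)=1$ for all $c$.*

*For any strategies $\pi_1,\dots,\pi_m$ and a uniform type $c$, the variable $X=\sum_r\mathrm{cov}(\pi_r,c)$ satisfies $\mathbb EX=m$ and $X\le2\cdot7^km$. If $\varphi$ is unsatisfiable and $1\le m\le h$, then $\mathbb E\psi(X)\ge\psi(m)+1/16$.*

PROOF. Let $\mathrm{lab}$ be a labeling that comes from a satisfying assignment of $\varphi'$. For a slot with $p_i=(\zeta_i,a_i)$, put $\pi(p)_i=\mathrm{lab}(\zeta_i)-a_i$. Given $c$, exactly one clause slot and one variable slot in $\prod_iE(e_i)$ are mapped to $\beta$. They have the same bits, so exactly one of them serves $c$.

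For the second part, fix $e$ and $\beta$. For $b\in\mathbb F_2^k$, let $U(b)$ count the pairs $(r,p)$ such that $p\in\prod_iE(e_i)$ is a clause slot with bit vector $b$ and $\pi_r(p)=\beta$. Define $U'(b)$ in the same way for variable slots. Let $U,U'$ be the totals over $b$, and put $Y=(U+U')/2$. Then
$$X=Y+\tfrac12\sum_b\bigl(U(b)-U'(b)\bigr)(-1)^{\theta\cdot b+\theta_0}.$$
Thus $0\le X\le2Y\le2\cdot 7^km$, and $X$ has conditional mean $Y$. For fixed $e$, both $U$ and $U'$ average to $m$ over $\beta$. Hence $\mathbb EX=\mathbb EY=m$.

Put $\rho=\sum_bU(b)U'(b)/(UU')$, or $\rho=0$ if $UU'=0$. For fixed $\beta$, label each tuple of vertices as follows. Among the pairs $(r,p)$ such that $p$ has these vertices and $\pi_r(p)=\beta$, choose one uniformly, and take the labels $a_i+\beta_i$. If there is no such pair, use any labels. The two ends of $e$ then agree with probability at least $\rho$. So if $\varphi$ is unsatisfiable, $\mathbb E\rho\le c_0^k\le1/(4h)$.

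The counts are integers and $UU'\le Y^2$. By orthogonality of characters, the conditional variance of $X$ is therefore
$$\tfrac14\sum_b(U(b)-U'(b))^2\ \ge\ \tfrac14(U+U'-2\rho\, UU')\ \ge\ \tfrac Y2(1-Y\rho).$$
Suppose that $0<Y\le2m$. Since $\psi''\ge1/(2Y)$ on $(0,2Y]$, we get $\mathbb E[\psi(X)\mid e,\beta]\ge\psi(Y)+(1-2m\rho)/8$.

Suppose instead that $Y=0$ or $Y>2m$. Then $\mathbb E[\psi(X)\mid e,\beta]\ge\psi(Y)$, and $\psi(Y)$ exceeds the tangent to $\psi$ at $m$ by
$$Y\ln(Y/m)-Y+m\ge(2\ln2-1)m>1/8.$$
In both cases
$$\mathbb E[\psi(X)\mid e,\beta]\ \ge\ \psi(m)+\psi'(m)(Y-m)+(1-2m\rho)/8 .$$
Taking expectations proves the claim. ∎

The next lemma shows that the lines of a type bunch only at the slots serving it.

**Lemma 4** *Let $v$ be uniform modulo $Q=Q_j$, and let $(c,x)$ be the output of Offset$(j,v)$.*

* *(a) If $p$ serves $c$, then $(t(p),x+vt(p))$ is marked.*
* *(b) Given $v$, every value of $x$ has probability at most $\Delta/Q$.*
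* *(c) For all $c$ and all residues $s,y$, we have $\Pr[x+vs\equiv y\mid c]\le B|G|/Q$. The bound improves to $B/Q$ unless $s\equiv t(p)$ for a slot $p$ serving $c$.*

PROOF. Let $p\in\prod_iE(e_i)$ be a clause slot or a variable slot. By steps 2 and 3, the sum $\sum_ig_i(p_i)$ equals $0$ if $p$ serves $c$, and equals $z$ otherwise. This gives (a). Part (b) follows from step 4.

For (c), let $I$ be the set of indices $i$ such that $s\equiv p_iW_i\pmod{\ell_i}$ for some $p_i\in E(e_i)$. Given the functions $g_i$, the congruences $x+vs\equiv y$ modulo the different $\ell_i$ are independent events. By (H2), the $i$th has probability at most $4/\ell_i$ if $i\notin I$. If $i\in I$, it has probability at most $4|G|/\ell_i$, and it is impossible unless $g_i(p_i)=H_i(s,y)$. Hence
$$\Pr[x+vs\equiv y\mid c]\le\frac{4^k|G|^{|I|}}Q\,\Pr\bigl[g_i(p_i)=H_i(s,y)\text{ for all }i\in I\mid c\bigr].$$

Given $z$, any $k-1$ entries of $r$ together with any $k-1$ entries of $r'$ are independent and uniform. So $(g_i(p_i))_{i\in I}$ is uniform on $G^I$, except possibly when $|I|=k$ and $p$ is a clause slot or a variable slot.

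In that case $s\equiv t(p)\pmod Q$, and the vector is uniform given its sum. If $p$ does not serve $c$, the sum is $z$, so the vector is again uniform. If $p$ serves $c$, every value has probability at most $|G|^{1-k}$. Since $4^k\le B$, part (c) follows. ∎

**Lemma 5** $n\ge|\Omega|/2$.

PROOF. Fix a level. There are at most $B$ slots and at most $B$ locations.

An appointment violates (R1) only if $x_j<NT$ or $x_j\ge R-NT$. Since $Q_j$ divides $N$, this has probability $2/B^3$.

For (R2), fix a slot time $t$ and an integer $d$ with $0<|d|<w$. Fix $y$ modulo all primes except $\ell_1$, and apply (H3). It follows that $(t,y)$ and $(t,y+d)$ are both marked for at most $3Q/|G|^2$ residues $y$. By Lemma 4(a,c), some appointment violates (R2) with probability at most
$$B\cdot2w\cdot\frac{3Q}{|G|^2}\cdot\frac{B|G|}Q=\frac6{B^3}.$$

A union bound over the at most $B^2Q$ triples $(t,y\bmod Q,\beta)$ shows that some appointment violates (R3) with probability at most $1/B^3$. The total over all levels is at most $9h/B^3\le1/2$. ∎

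For a sequence $u=(\eta_0,\dots,\eta_{j-1})$ of quadruples, let $[u]\subseteq\Omega$ be the event that $\eta_i$ is an appointment at level $i$ for every $i<j$. We call $u$ a *node of depth $j$* if $[u]$ is nonempty. It is *regular* if all its entries are. The nodes form a tree whose root is the empty sequence.

**Lemma 6** *Let $u$ be a regular node of depth $j<h$.*

* *(a) Every child $u'$ of $u$ satisfies $\Pr[u'\mid u]\le B|G|/(RZ)$.*
* *(b) For every lane $\lambda$ and all real $s,y$,*
$$\Pr[\lambda_j=\lambda,\ x_j+vs=y,\ \omega\text{ has no level-}j\text{ appointment with time }s\mid u]\le \frac B{RZ}.$$

PROOF. Let $\eta_i=(t,y',\lambda',\beta)$ be an entry of $u$. By (R1), $y'-vt\in[0,R)$ for every slope $v$. Therefore, given $v$, the probability that $\eta_i$ is an appointment equals $Q_i/(RZ)$ times the probability of its event in (R3). It depends only on $v\bmod Q_i$.

The levels are independent given $v$. So, conditioned on $[u]$:

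* the residues $v\bmod Q_i$ are independent, and uniform for $i\ge j$;
* given $v\bmod\widetilde Q$, the slope $v$ is uniform on $\Delta^2$ values spaced $\widetilde Q$ apart;
* given $v$, the choices at level $j$ have their original distribution.

Part (a) now follows from Lemma 4(c), since $x_j$ is uniform among $R/Q_j$ numbers once its residue is known.

Moreover, every prime $\ell$ dividing $\widetilde Q$ satisfies
$$\Pr[v\equiv v_0\!\!\pmod\ell\mid u]\le1/\Delta\qquad\text{for all }v_0. \tag{2}$$
For primes of levels $i\ge j$ this is clear. For $i<j$, Bayes' rule, Lemma 4(b) and (R3) give the bound $\ell^{-1}(\Delta/Q_i)B^5Q_i\le1/\Delta$.

For (b), the lane contributes a factor $1/Z$, so we must bound the remaining event by $B/R$. Let $V$ be the set of slopes $v$ with $y-vs\in\{0,\dots,R-1\}$. We may assume that $V\neq\emptyset$. By Lemma 4(b), the event has probability at most $(\Delta/R)\Pr[v\in V\mid u]$. This is at most $2/R$ in the first two cases below.

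*Case 1: $s$ is irrational or $|s|\ge\Delta R/N$.* Then $V$ lies in an interval of length $N/\Delta=\Delta\widetilde Q$. It contains at most $\Delta+1$ of the $\Delta^2$ equally likely slopes.

*Case 2: $s=a/b$ in lowest terms and $b\ge\Delta$.* Then $V$ lies in one residue class modulo $b$. If $b$ and $\widetilde Q$ have a common prime factor, apply (2). Otherwise the class contains at most $\Delta$ of the $\Delta^2$ equally likely slopes.

*Case 3: $s=a/b$ with $1\le b<\Delta$ and $|s|<\Delta R/N=\Delta B^3T$.* Now $b$ is invertible modulo $Q_j$, and $by$ is an integer. The equation $x_j+vs=y$ therefore implies a congruence $x_j+v\bar s\equiv\bar y\pmod{Q_j}$, where $\bar s=ab^{-1}$ and $\bar y=(by)b^{-1}$. For every slot time $t$,
$$|a-bt|\le2\Delta^2B^3T<TL/2^k<Q_j .$$
So $\bar s\equiv t$ only if $s=t$. The improved bound of Lemma 4(c) thus applies to every type that has no appointment with time $s$. It gives $(B/Q_j)(Q_j/R)=B/R$. ∎

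We turn to the geometry. The *frame* of a node $u=(\eta_0,\dots,\eta_{j-1})$ is obtained by subtracting $\sum_{i<j}\tau^i\Lambda(\eta_i)$ from all space-time coordinates and dividing by $\tau^j$. This preserves speeds.

If $\eta$ is a level-$i$ appointment with time $t$, then $\Lambda(0,x_i,\lambda_i,\beta_i)=\Lambda(\eta)-t\Lambda(1,v,0,0)$. Hence for $j<h$, the world line of a target in $[u]$ can be written in the frame of $u$ as
$$\Lambda(s,\,x_j+vs,\,\lambda_j,\,\beta_j)+\xi,\qquad s\in\mathbb R,\qquad\text{with a fixed }\xi\in[0,\delta/4]^3. \tag{3}$$
Here $\xi=\sum_{i>j}\tau^{i-j}\Lambda(0,x_i,\lambda_i,\beta_i)+\tau^{h-j}(\iota;0,\iota)$. The bound on $\xi$ holds because $\tau T=\delta$ and the unscaled vectors in this sum have coordinates in $[0,T/B^2]$. For $j=h$, the world line passes through $(\iota;0,\iota)$.

Distinct pairs $(\lambda,\beta)$ give values of $\delta\lambda+D\beta$ that are at least $\delta$ apart. Consider two targets and the first level at which these pairs differ, or the numbers $\iota$ if there is no such level. The bound on $\xi$ shows that the targets move on distinct horizontal lines.

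**Lemma 7** *If $\varphi$ is satisfiable, some tour of speed 1 starts and ends at the origin and intercepts all targets.*

PROOF. Let $\pi$ be the strategy of Lemma 3. We prove the following for every regular node $u$, by downward induction on its depth $j$. In the frame of $u$, some tour of speed 1 from $(0;0,0)$ to $(T;0,0)$ intercepts all targets in $[u]$.

For $j=h$, walk from $(0,0)$ to $(0,1)$ at unit speed, return, and wait.

For $j<h$, consider the regular children whose last entry $\eta=(t_j(p),y,\lambda,\beta)$ has $\beta=\pi(p)$. Every target in $[u]$ belongs to one of them. In the frame of $u$, the tour of such a child starts at $\Lambda(\eta)$ and ends at the same place $\tau T=\delta$ time units later. Follow these tours in the lexicographic order of $(t,y,\lambda)$. There are three kinds of transitions.

*Only the lane changes,* from $\lambda$ to $\lambda'$. The distance is $\delta(\lambda'-\lambda)$. The available time is $2\delta(\lambda'-\lambda)-\delta$, which suffices.

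*The time $t$ stays and $y$ increases to $y'$.* Lemma 4(a) and (R2) give $y'-y\ge w$. The distance is at most $\alpha(y'-y)+\delta Z$, and the available time is at least $2\alpha(y'-y)-2\delta Z$. This suffices because $\alpha w=3\delta Z$.

*The slot changes.* The tours for the time $t$ take place during $[t,t+3T/B^5]$, and they start and end in the square $[0,T/B^2]^2$. By (1) there is enough time for the transition. The same holds for the first move from the origin and for the final return. ∎

Now fix any tour of speed $B$, and fix one interception point for each intercepted target. We let these targets descend the tree.

Every intercepted target *enters* the root. Suppose that it has entered a node $u$ of depth $j<h$. Let $s$ be the parameter of its interception point in (3). If the target has a level-$j$ appointment $\eta$ whose time $t$ satisfies $|s-t|\le1/(5N)$, then it is *punctual* at $u$ and enters the child $(u,\eta)$. Otherwise it is *stray* at $u$ and stops there. Only regular nodes are ever entered.

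**Lemma 8** *Let $u$ be a regular node of depth $j<h$. Measure time in the frame of $u$.*

* *(a) The targets punctual at $u$ are intercepted during $[0,T]$. Those that are punctual with the same time $t$ have the same location $\beta_j$.*
* *(b) Consider the targets that enter $u$ and are intercepted in a given interval of length at most $\delta/(4B)$. The punctual ones all enter the same child. The stray ones form a subset of $\Omega$ of probability at most $\Pr[u]\,B/(RZ)$.*

PROOF. (a) By (3) and (R1), a target that is punctual with time $t$ is intercepted during $[t-1,t+4\alpha R]\subseteq[0,T]$. In this interval the robot travels at most $5B\alpha R=5T/B^4<D-\delta Z$. The last coordinate of a target with location $\beta$ lies in $[D\beta,D\beta+\delta Z]$. So only one location is possible.

(b) Two of the interception points differ by at most $\delta/4$ in every coordinate. By (3), the corresponding points $\Lambda(s,y,\lambda_j,\beta_j)$, where $y=x_j+vs$, differ by at most $\delta/2$ in every coordinate. The last coordinate shows that the lanes and locations agree. The other two give
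$$|y-y'|\le\frac\delta{2\alpha}=\frac1{60N},\qquad|s-s'|\le\frac{3\delta}2\le\frac1{20N^2}. \tag{4}$$

A punctual target has $|s-t|\le1/(5N)$ and $|y-(x_j+vt)|\le1/5$. By (4), the integer points $(t,x_j+vt)$ of two punctual targets coincide. Hence they enter the same child.

Let $(s_0,y_0)$ be the pair $(s,y)$ of one of the targets. By (4), all of them satisfy $|x_j+vs_0-y_0|\le1/(15N)$. Lemma 2 gives a common point $(s^*,y^*)$ of their lines, and each parameter $s$ is within $1/(5N)$ of $s^*$. So no stray target has a level-$j$ appointment with time $s^*$. Apply Lemma 6(b). ∎

**Lemma 9** *If $\varphi$ is unsatisfiable, every tour of speed $B$ intercepts $O(n\log h/h)$ targets.*

PROOF. For each node $u$ of depth $j<h$, define a strategy $\pi_u$. If some target is punctual at $u$ with time $t_j(p)$, let $\pi_u(p)$ be the location given by Lemma 8(a). Otherwise choose $\pi_u(p)$ arbitrarily.

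Call the root *active*. A child of an active node $u$ is *active* if its last entry $(t_j(p),y,\lambda,\beta)$ has $\beta=\pi_u(p)$. Active nodes need not be regular, but every entered node is active.

Let $m_j(\omega)$ be the number of active nodes $u$ of depth $j$ with $\omega\in[u]$. These nodes are determined by $v$ and the choices at levels $0,\dots,j-1$. The type $c_j$ is uniform and independent of that information. Moreover,
$$m_{j+1}=\sum_u\mathrm{cov}(\pi_u,c_j),$$
where the sum is over these $m_j$ nodes. By Lemma 3, $(m_j)$ is a martingale with $m_0=1$.

*Targets that reach depth $h$.* They have $m_h>0$. Stop the martingale when it first becomes $0$ or exceeds $h$, and let $m^*$ be its final value. Then $\mathbb Em^*=1$ and $m^*\le2\cdot7^kh$. Hence
$$\Pr[m^*>h]\le1/h,\qquad \mathbb E\psi(m^*)\le\ln(2\cdot7^kh).$$
Let $q$ be the probability that the martingale is never stopped. By Lemma 3, each of the $h$ steps raises the expectation of $\psi$ of the stopped process by at least $q/16$. Therefore
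$$\Pr[m_h>0]\le\frac1h+q\le\frac{1+16\ln(2\cdot7^kh)}h=O\Bigl(\frac{\log h}h\Bigr).$$

*Stray targets.* Put $K=T/(\delta RZ)=3B^{-16}$. Cut $[0,T]$ into $4BT/\delta$ intervals of length $\delta/(4B)$. By Lemma 8(b), the targets stray at the root have probability at most $4B^2K\le B^{-2}$.

Next let $u$ be an entered node of depth at most $h-2$. A target that is stray at a child of $u$ is punctual at $u$. So it is intercepted during $[0,T]$ in the frame of $u$. Cut this interval into $4B(T/\delta)^2$ pieces of length $\tau\delta/(4B)$.

By Lemma 8(b) for $u$, each piece concerns at most one child. In the frame of that child, the piece has length $\delta/(4B)$. Apply Lemma 8(b) to the child, together with Lemma 6(a). The targets stray at children of $u$ thus have total probability at most
$$4B\Bigl(\frac T\delta\Bigr)^2\cdot\Pr[u]\frac{B|G|}{RZ}\cdot\frac B{RZ}=4B^3|G|K^2\Pr[u]=\frac{36}{B^3}\Pr[u]\le\frac{\Pr[u]}{B^2}.$$

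The sum of $\Pr[u]$ over the active nodes of depth $j$ is $\mathbb Em_j=1$. So all stray targets together have probability at most $h/B^2\le1/h$. Lemma 5 completes the proof. ∎

**Theorem 10** *There is a deterministic algorithm that takes a CNF formula $\varphi$ and integers $h\ge2$, $\sigma\ge1$, runs in time $(\sigma|\varphi|)^{O(h^2\log^3h)}$, and outputs an instance of kinetic orienteering in the plane with the following properties.*

1. *Its $n$ targets move on distinct horizontal lines, with velocities in $[0,1/\sigma]\times\{0\}$.*
2. *If $\varphi$ is satisfiable, a tour of speed 1 from the origin to the origin intercepts all targets.*
3. *Otherwise, every tour of speed $\sigma$ intercepts $O(n\log h/h)$ targets.*

PROOF. Run *Targets*$(\varphi,h,\sigma)$, and apply Lemmas 7 and 9 with $B\ge\sigma$. The time bound follows from $k=O(\log h)$ and $\log B=O(\log h\cdot\log(\sigma|\varphi|))$. ∎

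**Corollary 11** *The following hold for kinetic orienteering in the plane.*

* *(a) For every $\varepsilon>0$ there is $\gamma>0$ such that it is NP-hard to distinguish instances where a tour of speed 1 intercepts all targets from instances where no tour of speed $n^\gamma$ intercepts $\varepsilon n$ targets.*
* *(b) For some $\gamma>0$, the least speed needed to intercept all targets by the deadline is NP-hard to approximate within $n^\gamma$.*
* *(c) Unless NP ⊆ SUBEXP, no polynomial-time algorithm has ratio $o(\sqrt{\log n}/(\log\log n)^3)$.*

PROOF. For (a), take a sufficiently large constant $h$ and $\sigma=|\varphi|$. The reduction is polynomial, so $n^\gamma\le\sigma$ for some $\gamma>0$. Part (b) follows from (a) with $\varepsilon=1/2$.

For (c), fix any $\gamma>0$ and take $h=\lceil|\varphi|^\gamma\rceil$ and $\sigma=|\varphi|$. Then $\log n=O(h^2\log^4h)$. The assumed ratio is therefore $o(h/\log h)$, which separates the two cases of Theorem 10 for large $\varphi$. This decides satisfiability in time $2^{O(|\varphi|^{3\gamma})}$. As $\gamma$ was arbitrary, NP ⊆ SUBEXP. ∎

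The interceptions in Lemma 7 take place at multiples of $\delta\tau^h/n$. Since $1/\tau=N^{O(1)}$ and $n\ge Z^h/2$, there are only $n^{O(1)}$ such moments in $[0,T]$. Hence the corollary also holds in discrete time with a polynomial horizon.

## 5 Final remarks

The method also applies to the *traveling salesman problem with line neighborhoods*, which asks for a shortest closed curve meeting each of the given lines. One level of the construction suffices.

**Theorem 12** *The traveling salesman problem with line neighborhoods in $\mathbb R^3$ is NP-hard to approximate within any constant factor, even if all lines are parallel to one plane.*

PROOF. We use the following consequence of [8]. For every fixed $f\ge7$, it is NP-hard to distinguish $f$-uniform hypergraphs on $\{1,\dots,M\}$ that have a vertex cover of size at most $3M/f$ from those in which every vertex cover has size at least $M/2$.

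All parameters in this proof are new. Let $G$ be a set of $10M^4$ elements, one of which is called $0$. Take a prime $\ell\in(|G|^{2f},2|G|^{2f}]$ and apply Lemma 1 to the hyperedges.

For a hyperedge $E$, let $\mathcal L_E$ consist of the real lines $y=x+vs$ with $x,v\in\{0,\dots,\ell-1\}$ and $H(t,x+vt\bmod\ell)=0$ for all $t\in E$. By (H1), $|\mathcal L_E|\ge\ell^2/(2|G|^f)$.

We claim that a point $(s,y)$ with $s\notin E$ lies on at most $2\ell/|G|^f$ of these lines, and so on at most a $4/\ell$ fraction of them. If it lies on two, then $s=a/b$ in lowest terms. The slopes of the lines through it differ by at least $b$, and their offsets differ by at least $|a|$. This proves the claim when $\max(|a|,b)\ge|G|^f$. Otherwise $0<|a-bt|<\ell$ for all $t\in E$. Then $ab^{-1}\notin E$ modulo $\ell$, and (H2) proves the claim.

Put $\alpha=1/(20M\ell)$, $\delta=\alpha/(15\ell)$ and $Z=300\ell|G|$, so that $\delta Z=|G|/(M\ell)$. For all $i,j\in\{1,\dots,M\}$, every hyperedge $E$, every line of $\mathcal L_E$ and every integer $0\le\lambda<Z$, output the line
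$$\{(s,\;i+\alpha(x+vs),\;j+\delta\lambda):s\in\mathbb R\}.$$
This takes polynomial time.

Suppose that $C$ is a vertex cover with $|C|\le3M/f$. Any $m$ points in a cube of side $M$ have a tour of length $O(Mm^{2/3})$, as one sees by cutting the cube into $O(m)$ equal cubes. So the grid points $(t,i,j)$ with $t\in C$ have a tour of length $O(M^3f^{-2/3})$.

At each of these points, make a detour along the segments $\{t\}\times\{i+\alpha y\}\times[j,j+\delta Z]$, for all integers $0\le y<2M\ell$ with $H(t,y\bmod \ell)=0$. By (H3), there are at most $4M\ell/|G|$ segments, so the detour has length $O(1)$. The resulting tour meets all lines. Its length is $O(M^3f^{-2/3})$, with an absolute implied constant.

Conversely, suppose that every vertex cover has size at least $M/2$. Consider a tour of length at most $M^3$ that meets all lines. Cut it into at most $2M^3/\delta$ pieces of length at most $\delta/2$, and fix $i,j,E$.

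The lines of this triple that are met by one piece have the same $\lambda$. Their parameters $(s,y)$ at the meeting points differ by at most $\delta/2$ in $s$ and at most $1/(30\ell)$ in $y$. So Lemma 2 applies with $N=\ell$ and gives a common point $(s^*,y^*)$. If $s^*\notin E$, the piece meets at most a $4/(\ell Z)$ fraction of the lines of the triple. All such pieces together meet a fraction of at most
$$\frac{8M^3}{\ell\,\delta Z}=\frac{8M^4}{|G|}<1.$$
Hence some piece has $s^*=t\in E$, and the tour comes within distance $1/4$ of $(t,i,j)$.

For every $(i,j)$, the vertices $t$ approached in this way form a vertex cover. So the tour comes within $1/4$ of at least $M^3/2$ grid points, and its length is at least $M^3/4$. The gap is $\Omega(f^{2/3})$, and $f$ is arbitrary. ∎

Two questions remain open. In discrete time with a polynomial horizon, and assuming NP ⊄ SUBEXP, the best polynomial-time ratio for kinetic orienteering now lies between $(\log n)^{1/2-o(1)}$ and $O(\log n)$. Which exponent is correct? Our square root arises because all $h$ levels share one slope, so every level needs $\Omega(h)$ bits. Also, our instances use many different speeds. How does the best ratio depend on the number of distinct velocities?

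## References

[1] A. Antoniadis, S. Kisfaludi-Bak, B. Laekhanukit, and D. Vaz, *On the approximability of the traveling salesman problem with line neighborhoods*, arXiv:2008.12075.

[2] E. M. Arkin, J. S. B. Mitchell, and G. Narasimhan, *Resource-constrained geometric network optimization*, in Proc. 14th ACM Symposium on Computational Geometry, 1998.

[3] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, *Proof verification and the hardness of approximation problems*, J. ACM 45 (1998).

[4] Y. Asahiro, T. Horiyama, K. Makino, H. Ono, T. Sakuma, and M. Yamashita, *How to collect balls moving in the Euclidean plane*, Discrete Appl. Math. 154 (2006).

[5] A. Belgi and Z. Nutov, *Group Steiner tree and directed submodular orienteering*, arXiv:2612.31745.

[6] C. Chekuri and M. Pál, *A recursive greedy algorithm for walks in directed graphs*, in Proc. 46th FOCS, 2005.

[7] K. Chen and S. Har-Peled, *The Euclidean orienteering problem revisited*, SIAM J. Comput. 38 (2008).

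[8] I. Dinur, V. Guruswami, S. Khot, and O. Regev, *A new multilayered PCP and the hardness of hypergraph vertex cover*, SIAM J. Comput. 34 (2005).

[9] A. Dumitrescu and C. D. Tóth, *The traveling salesman problem for lines, balls, and planes*, ACM Trans. Algorithms 12 (2016).

[10] U. Feige, J. Kilian, and M. Naor, *A minimal model for secure computation*, in Proc. 26th STOC, 1994.

[11] F. V. Fomin and A. Lingas, *Approximation algorithms for time-dependent orienteering*, Inform. Process. Lett. 83 (2002).

[12] N. Garg, S. Khanna, and A. Kumar, *Hardness of approximation for orienteering with multiple time windows*, in Proc. SODA, 2021.

[13] E. Halperin and R. Krauthgamer, *Polylogarithmic inapproximability*, in Proc. 35th STOC, 2003.

[14] M. Hammar and B. Nilsson, *Approximation results for kinetic variants of TSP*, in Proc. 26th ICALP, LNCS 1644, 1999.

[15] C. S. Helvig, G. Robins, and A. Zelikovsky, *The moving-target traveling salesman problem*, J. Algorithms 49 (2003).

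[16] C. Lund and M. Yannakakis, *On the hardness of approximating minimization problems*, J. ACM 41 (1994).

[17] R. Raz, *A parallel repetition theorem*, SIAM J. Comput. 27 (1998).

[18] S. Safra and O. Schwartz, *On the complexity of approximating TSP with neighborhoods and related problems*, Comput. Complexity 14 (2006).

[19] J. Zhao and M. Xiao, *Directed k-tour, k-stroll, and orienteering: constant-factor approximations and the effect of time windows*, arXiv:2612.20885.

[20] *Ruling out constant-factor approximations for hitting lines and point guarding*, arXiv:2612.45013.
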